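# Pareto-Efficient Renegotiation for Expected Utility Maximizers in Program Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who commit to programs on the basis of mistaken beliefs about each other can end up far from the Pareto frontier. DiGiovanni, Clifton and Macé argued that if players expect renegotiation to go unpunished, each can be guaranteed their lowest efficient payoff, the *Pareto meet minimum* (PMM). We raise this guarantee to Pareto efficiency. As in their work, programs are submitted simultaneously, and players share a program template and a selection function. Beliefs satisfy a no-punishment assumption, adapted to our programs. We show that every such subjective equilibrium becomes an efficient one, with nobody worse off, when each player independently modifies their own program. This holds for any number of players, any compact feasible set and any selection function. We also give an optimal guarantee for players who start from ordinary renegotiation programs and will make no new concessions above the PMM. With two players and a convex feasible set, the outcome is then efficient or gives both players at least their best-response payoffs among renegotiation programs.

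## 1 Introduction

AI systems that bargain for their users may be able to make commitments that other systems can inspect. Inspection makes many efficient agreements enforceable, but it does not tell the parties which one to adopt. If each expects the other to give way, both may commit to incompatible demands.

A *safe Pareto improvement* (SPI) is a change of strategies that leaves everyone at least as well off, whatever the original strategies were [8]. Players can disagree about which SPI to use, however. DiGiovanni, Clifton and Macé [1] (hereafter, "DCM") studied how much can be guaranteed despite such disagreement. Their main theorem says that, under two no-punishment assumptions, players lose nothing in expectation by adopting programs that secure the PMM.

The PMM can be a weak guarantee. When players divide a dollar, it gives each of them zero. The obstacle to doing better is that a counterpart who sees a generous fallback in my program has a reason to hold out for it. We get around this by offering the fallback only to programs whose earlier demands verifiably ignore it.

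The contributions are:

1. We construct *agenda programs*, a subclass of DCM's renegotiation programs. Under a no-punishment assumption, players in any subjective equilibrium can independently switch to open agendas. The result is a Pareto-efficient subjective equilibrium (Theorem 4). DCM's conditions on the selection function and on Pareto meet projections are not needed. We keep their first no-punishment assumption, suitably extended to $n$ players. We replace the second by the requirement that counterparts not withdraw the one outcome they would otherwise have agreed to.
2. We find the best guarantee available when players start from ordinary renegotiation programs and concede nothing new above the PMM (Theorem 6). With two players and a convex feasible set, the resulting profile is efficient or is a Nash equilibrium among renegotiation programs.

We also show that DCM's theorem needs a correction as stated (Appendix D). Our proofs do not rely on it.

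## 2 Related Work

**Program games.** Programs that recognize each other's code can sustain cooperation [2, 6, 13], and conditional commitments give rise to folk theorems [4]. These results concern Nash equilibria and so set miscoordination aside. Our programs use the same syntactic recognition. Changing one's behavior only toward others who have made a like change is also the idea behind Robson's secret handshake [10].

**Safe Pareto improvements.** Oesterheld and Conitzer [8] introduced SPIs and posed the problem of selecting among them. They suggested informally that a player might accept whichever unimprovable SPI the others demand. Our "yielding" ending is a delayed form of that suggestion. Later work studies how to infer SPIs [7] and which joint commitments make them available [11, 12]. To our knowledge, the PMM remains the best general guarantee for independently chosen programs in subjective equilibrium.

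We take from DCM both the idea of wrapping a default program and the round structure of their iterated renegotiation. Their Proposition 5 shows that, for a fixed number of rounds, some subjective equilibria stay arbitrarily close to the PMM. The programs in that result correspond to what we call closed agendas.

**Bargaining under disagreement.** The PMM bound goes back to Rabin's model of pre-play communication [9]. Yudkowsky [14] proposed informally that agents with different views of fairness accept inefficient outcomes that give the other side no more than their own offer did. Section 5 develops this idea for general renegotiation programs and any number of players.

## 3 Miscoordination and Renegotiation in Program Games

This section recalls DCM's framework and their guarantee.

### 3.1 Setup: Programs and Beliefs

Players $i=1,\dots,n$ play a base game with action profiles, or *outcomes*, $a\in\mathcal A$ and payoffs $u(a)\in\mathbb R^n$. The feasible set $F=u(\mathcal A)$ is compact. Write $x\succeq y$ if $x_i\ge y_i$ for all $i$, and $x\vee y$ for the coordinatewise maximum. We say $x$ *dominates* $y$ if $x\succeq y$ and $x\ne y$. The **PMM** is the vector $m$ in which $m_i$ is the infimum of $u_i$ over Pareto-efficient outcomes. Let
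$$\mathrm{Up}(a)=\{a':u(a')\succeq u(a)\},\qquad [a]=\{a':u(a')=u(a)\}.$$

Players simultaneously submit programs, each of which maps the others' source code to an action. All programs halt against one another. A profile $p$ produces the outcome $a(p)$ and payoffs $U(p)=u(a(p))$. Player $i$ has a belief $\beta_i$, a distribution over counterpart profiles $q$ under which expected payoffs are defined.

**Definition 1.** The pair $(p,\beta)$ is a **subjective equilibrium** [5] if each $p_i$ maximizes $\mathbb E_{q\sim\beta_i}U_i(\cdot,q)$.

**Example 3.1 (Scheduling Game [1]).** Two players each choose one of three slots. Matching on Slot 1, 2 or 3 pays $(3,1)$, $(1,3)$ or $(1,1)$, respectively. A mismatch pays $(0,0)$. With correlated lotteries, $F$ is the triangle with vertices $(0,0)$, $(3,1)$ and $(1,3)$, and $m=(1,1)$. We write $A$ and $B$ for the meetings in Slots 1 and 2.

### 3.2 Conditional Set-Valued Renegotiation

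A set of outcomes is *closed* if it is the preimage under $u$ of a closed set. A **selection function** $\mathrm{sel}$ picks from each nonempty closed set an outcome that is efficient within that set. One selection function is fixed throughout.

A **renegotiation function** $R_i$ takes the others' renegotiation functions and an outcome $a$. It returns a closed, possibly empty, set $R_i(R_{-i},a)\subseteq\mathrm{Up}(a)$. The *agreement set* is $I=\bigcap_jR_j(R_{-j},a)$, and
$$\mathrm{step}(R,a)=\begin{cases}\mathrm{sel}(I)&\text{if }I\neq\emptyset,\\ a&\text{otherwise.}\end{cases}$$

A **conditional set-valued renegotiation (CSR) program** consists of a default program and a renegotiation function. The **default outcome** $d(p)$ of a profile $p$ is the outcome obtained when each CSR program in $p$ is replaced by its default. If all programs are CSR programs, they play $\mathrm{step}(R,d(p))$. Otherwise each CSR program runs its default on the others' code.

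Like DCM, we treat closed sets and $\mathrm{sel}$ as primitives available to programs. Any non-CSR program can serve as a default, and any default can be combined with any renegotiation function. The available functions include those of Section 4.2 and the *unconditional* functions $(R_{-i},a)\mapsto C\cap\mathrm{Up}(a)$ for closed $C$. Taking $C=\emptyset$ and $C=\mathcal A$ gives the functions $\mathsf{None}$ and $\mathsf{All}$.

### 3.3 The PMM Guarantee

For two players, DCM define the *Pareto meet projection* $\mathrm{PMP}_i(a)$. It consists of the outcomes that give $i$ at least $\max\{m_i,u_i(a)\}$ and give $j$ exactly $\max\{m_j,u_j(a)\}$. The *PMP-extension* of $p_i$ adds $\mathrm{PMP}_i(a(p_i,q))$ to the set that $p_i$ offers each counterpart $q$.

Their Theorem 3 assumes nonempty projections, a transitivity property of $\mathrm{sel}$, and the following:

- Non-CSR programs that are used in equilibrium or believed possible treat a CSR program as they treat its default.
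- When $p_i$ is replaced by its PMP-extension, a counterpart believed possible removes nothing from its set and adds only points of the projection.

It concludes that the PMP-extensions of a subjective equilibrium that falls short of $m$ form a subjective equilibrium with payoffs at least $m$.

## 4 Agenda Programs and Pareto Efficiency

We describe the construction informally, then define it, and then state the guarantee.

### 4.1 Overview of Agenda Programs

An agenda lists the positions a player will take in successive rounds of renegotiation. Players choose the contents and lengths of their lists independently. The program works in two stages.

1. **Simulating the rounds.** The program runs all players' agendas against each other. The function used in a round sees only the current outcome and the other functions of that round.
2. **Offering the result.** The program offers only the payoff profile reached by the simulation.

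A counterpart that does not follow this template may inspect the whole agenda, but it is simulated for just one round. So a counterpart can look at a player's later rounds or benefit from them, but it cannot do both.

### 4.2 Components of Agenda Programs

Agenda functions are recognized by their syntax. All other renegotiation functions, and the CSR programs that use them, are called **ordinary**.

**Definition 2.** An **agenda** for player $i$ is a list $(R_i^1,\dots,R_i^\ell)$ of ordinary functions, with length $\ell\ge1$, together with one of three endings. Given a profile of agendas whose greatest length is $L$, the ending determines $R_i^k$ for $\ell<k\le L+1$:

| Ending | Rounds $\ell<k\le L$ | Round $L+1$ |
|---|---|---|
| closed | $\mathsf{None}$ | $\mathsf{None}$ |
| reciprocal | $\mathsf{None}$ | $\mathsf{All}$ |
| yielding | $\mathsf{All}$ | $\mathsf{All}$ |

An agenda is **open** if its ending is reciprocal or yielding. An **agenda program** is a CSR program whose renegotiation function is Algorithm 1 for some agenda.

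We assign agendas to the other programs too. An ordinary function $R_i$ has the closed agenda $(R_i)$. A non-CSR program has the closed agenda $(\mathsf{None})$.

> **Algorithm 1.** Agenda function of player $i$
>
> *Input:* the counterparts' functions and a default outcome $d$.
>
> 1. Read off all agendas, and let $L$ be their greatest length.
> 2. Set $y^0\leftarrow d$.
> 3. For $k=1,\dots,L+1$, set $y^k\leftarrow\mathrm{step}((R_1^k,\dots,R_n^k),y^{k-1})$.
> 4. Return $[y^{L+1}]$.

The algorithm makes finitely many calls, each to an ordinary function with ordinary arguments, so it halts.

For any profile $p$, the **planned outcome** $Y(p)$ is the value of $y^{L+1}$ when $y^0=d(p)$. Payoffs never decrease from one round to the next, so $u(Y(p))\succeq u(d(p))$. Moreover,
$$Y(p)=y^\ell\quad\text{if some agenda in }p\text{ is closed and has length }\ell.\tag{1}$$

**Lemma 1.** *Let $p$ consist of CSR programs. Then $U(p)=u(Y(p))$ if the agreement set is nonempty, and $U(p)=u(d(p))$ otherwise. If the programs are all agenda programs, or all ordinary, then $U(p)=u(Y(p))$.*

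*Proof.* If all are ordinary, then $a(p)=y^1=Y(p)$ by (1), and this is $d(p)$ when the agreement set is empty. Otherwise some function returns $[Y(p)]$, so the agreement set lies in $[Y(p)]$. It equals $[Y(p)]$ when all are agenda programs. ∎

**Definition 3.** If $p_i$ has a closed agenda, a **continuation** of $p_i$ is any agenda program with the same default whose list begins with the list of $p_i$. Here a non-CSR program counts as its own default. If $p_i$ has an open agenda, its only continuation is itself.

Every program has an open continuation, since a closed ending can be replaced by an open one. Doing so requires no knowledge of the other players.

**Lemma 2.** *Let $p_i'$ be a continuation of $p_i$, and let $q$ be any counterpart profile. Then $d(p_i',q)=d(p_i,q)$ and $u(Y(p_i',q))\succeq u(Y(p_i,q))$. If some program in $q$ is not an agenda program, then $Y(p_i',q)=Y(p_i,q)$.*

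*Proof.* We may assume that $p_i$ has a closed agenda, of length $\ell$. The two profiles have the same defaults and use the same functions in rounds $1,\dots,\ell$. Hence they reach the same $y^1,\dots,y^\ell$. By (1), $Y(p_i,q)=y^\ell$, and later rounds lower no payoff. In the last case, (1) shows that both planned outcomes equal $y^1$. ∎

It follows that no counterpart can exploit the switch to a continuation, however it reacts to the new code.

**Proposition 3.** *Let $(p_i,q)$ consist of CSR programs, and let $p_i'$ be a continuation of $p_i$. Then either $U(p_i',q)\succeq U(p_i,q)$, or*
$$U(p_i',q)=u(d(p_i,q))\preceq U(p_i,q).$$
*The first alternative holds whenever $q$ consists of agenda programs.*

*Proof.* Lemmas 1 and 2 give $u(d(p_i,q))\preceq U(p_i,q)\preceq u(Y(p_i',q))$. They also show that $U(p_i',q)$ is one of the two ends of this chain, and is the upper end when all programs are agenda programs. ∎

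### 4.3 Guaranteeing Efficiency Using Open Agendas

What remains to be excluded among CSR counterparts is a reaction that harms the player and helps nobody.

**Assumption 4.** The pair $(p,\beta)$ satisfies the following for each $i$ and each continuation $p_i'$ of $p_i$, with $\beta_i$-probability one over $q$.

(i) **CSR is not punished.** Each of the profiles $p$, $(p_i,q)$ and $(p_i',q)$ that contains a non-CSR program has the payoffs of its default outcome.

(ii) **Agreements are not withdrawn.** Suppose $(p_i,q)$ consists of CSR programs, and its outcome $a$ gives $i$ more than its default outcome does. Then each ordinary function in $q$ still offers $a$ when $p_i$ is replaced by $p_i'$.

For two players, (i) follows directly from DCM's first assumption. It is vacuous when only CSR programs are involved.

Part (ii) and DCM's second assumption concern different modifications of $p_i$, so neither formally implies the other. Theirs constrains the counterpart's whole set. Ours constrains one point and permits any other addition or removal. It also places no restriction on counterparts that use agendas, however aggressive those agendas are. Part (ii) cannot simply be dropped (Proposition 8).

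**Theorem 4.** *Take any $n$-player game with a compact feasible set, and any selection function. Let $(p,\beta)$ be a subjective equilibrium satisfying Assumption 4. For each $i$, let $p_i'$ be any open continuation of $p_i$. Then:*

1. *$(p',\beta)$ is a subjective equilibrium.*
2. *$U(p')\succeq U(p)$.*
3. *$U(p')$ is Pareto efficient. In particular, $U(p')\succeq m$.*

*Proof sketch.* Against agenda programs, a continuation can only improve the planned outcome. Against other programs, Assumption 4 preserves what the player would have received. When every agenda is open, the last round selects from all Pareto improvements on the current outcome. The full proof is in Appendix A. ∎

**Example 4.1.** In the Scheduling Game, let each player $i$ use the default "always Slot $i$" and unconditionally accept the outcomes worth at least $2.1$ to them. These programs earn $(0,0)$, and their PMP-extensions earn $(1,1)$. Any pair of open continuations earns a total of $4$. For instance, if player 1 appends a round offering only $[A]$ and player 2 just adopts the yielding ending, the result is $(3,1)$.

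*Remark (robustness).* The proof uses Assumption 4 only for the chosen continuations, and it compares payoffs against each $q$ separately. So suppose $p_i$ is $\varepsilon$-optimal and the assumption fails with $\beta_i$-probability at most $\delta$. Then $p_i'$ is $(\varepsilon+\delta\Delta_i)$-optimal, where $\Delta_i=\max u_i-\min u_i$. Conclusion 3 uses no assumption on beliefs.

*Remark (what players must share).* Players share the template and $\mathrm{sel}$, but not their lists, lengths or endings. Theorem 4 still holds, with the same proof, if either open ending is removed from the template.

With only the reciprocal ending, nobody has to accept another's demand, and $\mathrm{sel}$ divides whatever surplus remains. With only the yielding ending, a player can pre-empt $\mathrm{sel}$ by writing the longest list, so no division is imposed. Players may then race to write long lists, as in the integer games criticized by Jackson [3], and exact best responses need not exist. The outcome is efficient whoever wins.

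DCM suppose that an indifferent player chooses to renegotiate and to accept more outcomes. The corresponding convention here is that an indifferent player opens their agenda. Under it, *every* subjective equilibrium satisfying Assumption 4 is efficient.

Weak efficiency can be obtained without any such convention. Call $\mathrm{sel}$ **strict** if $\mathrm{sel}(\mathrm{Up}(a))$ is strictly better than $a$ for all players whenever some outcome is. One strict rule maximizes $\min_i(u_i-\min_Su_i)$ over the given set $S$ and breaks ties by total payoff.

**Proposition 5.** *Let $\mathrm{sel}$ be strict, and let $(p,\beta)$ be a subjective equilibrium satisfying Assumption 4. Suppose each $\beta_i$ gives positive probability to the event that all counterparts use open continuations of their programs in $p$. Then no outcome is strictly better than $Y(p)$ for all players. Moreover, $U(p)=u(Y(p))$, unless $p$ mixes agenda programs with ordinary programs and one of the latter rejects $Y(p)$.*

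The proof is in Appendix B.

## 5 Renegotiation Without New Concessions

Theorem 4 holds beliefs about the counterparts' programs fixed. A player might instead fear that the others will choose their programs after learning what this player submitted. Such a player may refuse any change that raises what the others can obtain. We now determine what can be guaranteed under this constraint, allowing concessions up to the PMM as DCM do.

**Definition 5.** The **concession set** $D(p_i)$ of a CSR program $p_i$ is the closure of
$$\{w\in\mathbb R^{n-1}: w\preceq (U(p_i,q)\vee m)_{-i}\text{ for some profile }q\text{ of CSR programs}\}.$$
Let $p_i$ be ordinary, with function $R_i$. Its **capped extension** $\hat p_i$ is the closed continuation with list $(R_i,K_i)$, where
$$K_i(R_{-i},a)=\{a'\in\mathrm{Up}(a):u_{-i}(a')\in D(p_i)\}.$$

The set $D(p_i)$ depends only on the player's own program and is written into $K_i$ as a constant. We do not claim that it can be computed from arbitrary code.

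**Theorem 6.** *Let $p$ be a profile of ordinary CSR programs, and let $x=U(\hat p)$.*

1. *We have $x\succeq U(p)$, and $D(\hat p_i)\subseteq D(p_i)$ for all $i$. If $(p,\beta)$ is a subjective equilibrium satisfying Assumption 4, then $(\hat p,\beta)$ is a subjective equilibrium.*
2. *If $r$ is a profile of CSR programs with $D(r_i)\subseteq D(p_i)$ for all $i$, then $U(r)$ does not dominate $x$.*
3. *If $v\vee m\in F$ for all $v\in F$, then $x\succeq m$.*
4. *Let $n=2$ and let $F$ be convex. For $j\ne i$, put $c_j=\max\{m_j,\sup_qU_j(p_i,q)\}$, with $q$ ranging over CSR programs. If $c\in F$, then $x=c$ and $\hat p$ is a Nash equilibrium among CSR programs. Otherwise $x$ is Pareto efficient.*

*Proof sketch.* The second round selects from all Pareto improvements that respect every concession set. For two players, these are the feasible points in the box between $U(p)$ and $c$. By convexity, a maximal such point is either $c$ or efficient. The full proof is in Appendix C. ∎

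**Example 5.1.** For the programs of Example 4.1, the most a counterpart can obtain is $1.9$. The capped extensions therefore earn $(1.9,1.9)$, compared with $(1,1)$ for the PMP-extensions. Neither player gives the other more than their original program already offered.

## 6 Discussion

Under our no-punishment assumption, disagreement over how to divide the gains from renegotiation need not cost any efficiency. Several questions remain:

- Open agendas guarantee efficiency but not a fair division. Which endings and selection functions would players want in a shared template?
- Theorem 4 treats programs as simultaneously chosen, while Theorem 6 limits what an informed counterpart can obtain. What is optimal for a player unsure which situation they face?
- With private payoffs, others cannot verify that a function accepts every Pareto improvement. How much of Theorem 4 survives?

## A Proof of Theorem 4

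We first show that every continuation $p_i'$ of $p_i$, open or closed, satisfies
$$U_i(p_i',q)\ge U_i(p_i,q)\quad\text{with }\beta_i\text{-probability one.}\tag{2}$$
Fix $q$ for which Assumption 4 holds. By Lemma 2, the two profiles have the same default outcome $d$. There are three cases.

- **Some program in $q$ is not a CSR program.** Both profiles have payoffs $u(d)$, by (i).
- **All programs in $q$ are CSR programs, and $U_i(p_i,q)\le u_i(d)$.** The profile $(p_i',q)$ consists of CSR programs, so $U_i(p_i',q)\ge u_i(d)$.
- **All programs in $q$ are CSR programs, and $U_i(p_i,q)>u_i(d)$.** By (i), $p_i$ is a CSR program. If $q$ consists of agenda programs, apply Proposition 3. Otherwise let $a=a(p_i,q)$ and $Y=Y(p_i,q)$. Lemma 1 gives $a\in[Y]$, and Lemma 2 gives $Y(p_i',q)=Y$. Thus every agenda function in $(p_i',q)$ offers $a$. By (ii), so does every ordinary function. The agreement set is therefore nonempty, and Lemma 1 gives $U(p_i',q)=u(Y)=U(p_i,q)$.

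This proves (2). Since $p_i$ maximizes expected payoff under $\beta_i$, so does $p_i'$. This is conclusion 1.

For conclusion 2, replace the programs in $p$ by their continuations one at a time. Lemmas 1 and 2 give
$$U(p')=u(Y(p'))\succeq u(Y(p)).$$
Also $u(Y(p))\succeq U(p)$. This follows from Lemma 1 if $p$ consists of CSR programs, and from (i) otherwise.

For conclusion 3, all agendas in $p'$ use $\mathsf{All}$ in round $L+1$, so $Y(p')=\mathrm{sel}(\mathrm{Up}(y^L))$. An outcome dominating $Y(p')$ would lie in $\mathrm{Up}(y^L)$, contrary to the definition of a selection function. Hence $U(p')$ is efficient, and $U(p')\succeq m$ by the definition of $m$. ∎

## B Proof of Proposition 5

If every agenda in $p$ is open, the first claim follows from Theorem 4 and Lemma 1. Otherwise, among players with closed agendas, choose $i$ whose length $\ell$ is smallest. Let $y=Y(p)$, which equals $y^\ell$ by (1). Suppose some outcome is strictly better than $y$ for everyone.

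Let $q$ be a profile of open continuations of $p_{-i}$. The closed agendas in $p$ have length at least $\ell$, and the open ones are unchanged. So $p$ and $(p_i,q)$ use the same functions in rounds $1,\dots,\ell$, and $Y(p_i,q)=y$. By Lemma 1, or by (i) if $p_i$ is not a CSR program, $U_i(p_i,q)\le u_i(y)$ for almost every such $q$.

Let $p_i'$ be the continuation with the same list as $p_i$ and the reciprocal ending. In $(p_i',q)$ the simulation remains at $y$ until the last round, when all players use $\mathsf{All}$. By strictness,
$$U_i(p_i',q)=u_i(\mathrm{sel}(\mathrm{Up}(y)))>u_i(y).$$
Thus $p_i'$ does strictly better than $p_i$ with positive probability. By (2), it almost surely does no worse. This contradicts the optimality of $p_i$.

For the second claim, suppose first that $p$ contains a non-CSR program. Then $Y(p)=d(p)$, and (i) applies. Otherwise Lemma 1 applies: in a mixed profile, the agreement set contains $Y(p)$ unless an ordinary function rejects it. ∎

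## C Proof of Theorem 6

Each concession set is closed, downward closed, and preserved by the map $w\mapsto w\vee m_{-i}$. The last two properties hold before taking the closure and pass to it by continuity.

In $\hat p$, the first round yields $a(p)$. The agreement set of the second round has payoff set
$$S=\{v\in F: v\succeq U(p),\ v_{-i}\in D(p_i)\text{ for all }i\},$$
which contains $U(p)$. By Lemma 1 and (1), $x$ lies in $S$ and no point of $S$ dominates it.

**Part 1.** Since $x\in S$, we have $x\succeq U(p)$. The equilibrium claim follows from (2).

For the inclusion, take any profile $q$ of CSR programs. Let $q^1$ consist of the ordinary programs with the same defaults and the same first-round functions. In $(\hat p_i,q)$ we have $y^1=a(p_i,q^1)$, so $u_{-i}(y^1)\in D(p_i)$. The outcome $y^2$ either equals $y^1$ or is offered by $K_i$, so $u_{-i}(y^2)\in D(p_i)$. By Lemma 1 and (1), $U(\hat p_i,q)\preceq u(y^2)$. The properties noted above now give $D(\hat p_i)\subseteq D(p_i)$.

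**Part 2.** For each $i$ we have $U(r)_{-i}\in D(r_i)\subseteq D(p_i)$. If $U(r)$ dominated $x$, it would therefore belong to $S$, which is impossible.

**Part 3.** The point $x\vee m$ is feasible by hypothesis, and it belongs to $S$ by the properties of concession sets. It cannot dominate $x$, so it equals $x$.

**Part 4.** Here $D(p_i)=(-\infty,c_j]$, so $S=\{v\in F:U(p)\preceq v\preceq c\}$.

If $c\in F$, then $c$ is the greatest point of $S$, so $x=c$. By part 1, no CSR program earns player $j$ more than $c_j$ against $\hat p_i$. This proves the Nash property.

If $c\notin F$, then $x\neq c$, and we may assume $x_1<c_1$. Suppose $z\in F$ dominates $x$. If $x_2<c_2$ or $z_2=x_2$, a short step from $x$ toward $z$ stays in $S$ and dominates $x$, which is impossible. Hence $z_2>x_2=c_2\ge m_2$.

Let $e\in F$ maximize the first coordinate and, subject to that, the second. Then $e$ is efficient and dominates every feasible point with a smaller second coordinate, so $e_2=m_2$. Since $z_2>e_2$, the choice of $e$ gives $e_1>z_1\ge x_1$.

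As $e_2\le x_2<z_2$, the segment from $e$ to $z$ contains a point $w\ne z$ with $w_2=x_2$. This point is feasible and has $w_1>x_1$. A short step from $x$ toward $w$ stays in $S$ and dominates $x$, a contradiction. So $x$ is efficient. ∎

## D Limits of the No-Punishment Assumptions

Both results use the Scheduling Game. Let $R^A$ and $R^B$ be the unconditional functions for the sets $[A]$ and $[B]$. Let $s_i$ be the program "always Slot $i$", and let $d=(\text{Slot 1},\text{Slot 2})$.

**Proposition 7.** *There is a subjective equilibrium that satisfies the hypotheses of DCM's Theorem 3 and whose PMP-extensions earn $(0,0)$.*

*Proof.* Let the non-CSR programs be the constant programs, and take any transitive selection function. Player 1 is certain of facing $(s_2,R^B)$, and player 2 is certain of facing $(s_1,R^A)$. These functions are unconditional, so both of DCM's no-punishment assumptions hold.

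Under these beliefs neither player can earn more than $1$. The programs $p_1=(s_1,R^B)$ and $p_2=(s_2,R^A)$ each earn $1$, so they form a subjective equilibrium. Against each other they produce $d$.

Write $\tilde p_i$ for the PMP-extensions. Against $p_1$, the program $\tilde p_2$ offers $[A]\cup\mathrm{PMP}_2(d)$, which contains $B$. So $(p_1,\tilde p_2)$ earns $(1,3)$. Against $\tilde p_2$, the program $\tilde p_1$ therefore offers $[B]\cup\mathrm{PMP}_1(B)=[B]$. Symmetrically, $\tilde p_2$ offers $[A]$ against $\tilde p_1$. These sets are disjoint, so the outcome is $d$. ∎

The last step of DCM's proof uses that each $\tilde p_i$ offers the projection of $a(\tilde p_i,\tilde p_j)$. Their definition supplies the projection of $a(p_i,\tilde p_j)$. The step is valid for programs that equal their own PMP-extensions.

**Proposition 8.** *There are beliefs whose unique subjective equilibrium satisfies Assumption 4(i) and earns $(0,0)$.*

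*Proof.* Player 1 is certain of facing the following CSR program. Its default plays Slot 2 against the code $s_1$ and Slot 3 against everything else. Its function offers $[A]$ when its inputs are the code $R^A$ and the outcome $d$, and offers nothing otherwise.

Against this program, $(s_1,R^A)$ earns $3$ and every other program earns at most $1$. Give player 2 the symmetric belief, whose unique best response is $(s_2,R^B)$. The two best responses produce $d$. All programs involved are CSR programs, so (i) holds vacuously. ∎
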